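\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Pareto Optimal Partitions in Additively Separable Hedonic Games: Simpler Hardness Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz, Brandt, and Seedig proved that verifying Pareto optimality in additively separable hedonic games is coNP-complete in the strong sense, even for symmetric and strict preferences. We give a short proof of this theorem by a reduction from 3-colorability, in which one counting argument replaces their case analysis. The reduction uses only two values, and the partition to be verified consists of four coalitions of equal size. For unrestricted additively separable preferences, we also prove directly from quantified satisfiability their theorem that deciding the existence of a Pareto optimal and envy-free partition is $\Sigma_2^p$-complete.
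\end{abstract}

\section{Introduction}

When a group splits into coalitions, a modest requirement on the outcome is that no regrouping helps somebody and hurts nobody. This requirement, \emph{Pareto optimality}, compares one partition with exponentially many others, so it is not clear how it can be checked.

\emph{Hedonic games}, in which players care only about the members of their own coalition, are the standard setting for this question \citep{DG80,BKS01,BJ02}. In an \emph{additively separable hedonic game (ASHG)}, players assign numbers to one another and rate a coalition by the sum of the numbers they assign to its members.

\citet{ABS10} showed that verifying Pareto optimality in ASHGs is coNP-complete in the strong sense, even if preferences are symmetric and strict. This is the central result of their paper, and it contrasts with their polynomial-time algorithm for \emph{finding} a Pareto optimal partition under strict preferences. Their proof is the only one of the full statement that we know of. It reduces from exact cover by 3-sets, balances five different values against each other, and examines in turn each type of player who might gain. \citet{ABS11} gave a short reduction from \textsc{Partition} that applies to the grand coalition. However, it yields only weak hardness, and its preferences are neither symmetric nor strict. \citet{Bul20} showed that the related problem of finding a Pareto optimal and individually rational partition is NP-hard for symmetric ASHGs.

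\paragraph{Contribution}
In Section~\ref{sec:PO}, we give a simpler proof of the verification theorem at full strength. Suppose that every player wants a coalition that is as large as possible and contains none of his enemies, and that $4n$ players currently form four enemy-free coalitions of size $n$. After a Pareto improvement, all coalitions have size at least $n$ and one is larger, so there are at most three of them. A Pareto improvement is therefore a 3-coloring of the graph of enmities. This argument needs no balancing of values and no case distinction. It also proves more, as only the values $1$ and $-|N|$ occur, where $N$ is the set of players.

In Section~\ref{sec:envy}, which is independent of Section~\ref{sec:PO}, we turn to the theorem of \citet{ABS10} that deciding whether a general ASHG has a Pareto optimal and envy-free partition is $\Sigma_2^p$-complete. They derive it from the corresponding theorem for resource allocation \citep{KBKZ09}, which carries most of the difficulty. We replace both steps by one reduction.

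The only outside results used in the proofs are the completeness of 3-colorability for NP and of $\exists\forall$-satisfiability for $\Sigma_2^p$.

\section{Preliminaries}

We mostly keep the notation of \citet{ABS10}.

\subsection{Hedonic games}

An ASHG consists of a finite set $N$ of players and a rational value $v_i(j)$ for every ordered pair of distinct players. The \emph{utility} of player $i$ in a coalition $S\ni i$ is $\sum_{j\in S\setminus\{i\}}v_i(j)$. For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition containing $i$ and $u_\pi(i)$ for his utility in it. Preferences are \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i\neq j$, and \emph{strict} if no value is zero. A problem is hard \emph{in the strong sense} if it is hard for integer values whose absolute value is bounded by a polynomial in $|N|$.

\subsection{Fair and optimal partitions}

Let $\pi$ be a partition of $N$.
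\begin{enumerate}
\item A partition $\pi'$ \emph{Pareto dominates} $\pi$ if $u_{\pi'}(i)\geq u_\pi(i)$ for all $i\in N$ and at least one of these inequalities is strict. If there is no such $\pi'$, then $\pi$ is \emph{Pareto optimal}.
\item The \emph{egalitarian social welfare} of $\pi$ is $\min_{i\in N}u_\pi(i)$. If it is non-negative, then $\pi$ is \emph{individually rational}.
\item Player $i$ \emph{envies} a player $j\notin\pi(i)$ if he would gain by replacing $j$, that is, if his utility in $(\pi(j)\setminus\{j\})\cup\{i\}$ exceeds $u_\pi(i)$. If nobody envies anybody, then $\pi$ is \emph{envy-free}.
\end{enumerate}

\section{Complexity of Pareto optimality}\label{sec:PO}

Games with values in $\{1,-|N|\}$ are the games with \emph{aversion to enemies} of \citet{DBHS06}, which \citet{SD07} used to show that testing core membership is hard. The link between enemy-free partitions and colorings is also known. For example, \citet{SS26} use it in a model where the number of coalitions is prescribed. In our setting the number of coalitions is free, and the point is that Pareto dominance itself bounds it. The gadget in Figure~\ref{fig:gadget} rests on the textbook device of two triangles with a common edge, whose tips receive the same color in every 3-coloring.

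\begin{theorem}\label{thm:PO}
Given an ASHG with symmetric and strict preferences and a partition $\pi$, it is coNP-complete in the strong sense to decide whether $\pi$ is Pareto optimal. This holds even if all values lie in $\{1,-|N|\}$ and $\pi$ is individually rational and consists of four coalitions of equal size.
\end{theorem}

\begin{proof}
The problem is in coNP because a dominating partition can be checked in polynomial time.

For hardness, we use the NP-complete problem of deciding whether the vertices of a graph $G=(V,E)$ can be colored with three colors so that the ends of every edge differ \citep{GJS76}. We may assume that $G$ has an edge. Adding isolated vertices and parallel copies of an edge does not change the answer, so we may further assume that $|V|=|E|=n\geq 3$. We write each edge as a pair $e=(a,b)$, with its ends in an arbitrary fixed order.

The game has the $4n$ players $N=V\cup X\cup Y\cup Z$, where
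\[
X=\{x_e\mid e\in E\},\qquad Y=\{y_e\mid e\in E\},\qquad Z=\{z_e\mid e\in E\}.
\]
For each edge $e=(a,b)$, the players $x_e,y_e,z_e$ are pairwise \emph{enemies}, $a$ is an enemy of $x_e$ and $y_e$, and $b$ is an enemy of $z_e$. Enemies value each other at $-4n$, and all other pairs value each other at $1$. Thus, the utility of a player in a coalition $S$ is $|S|-1$ if $S$ contains none of his enemies, and is negative otherwise.

Let $\pi=\{V,X,Y,Z\}$. No two enemies share a coalition of $\pi$, so every player has utility $n-1$. We show that $\pi$ is Pareto dominated if and only if $G$ is 3-colorable.

Suppose that $G$ has a 3-coloring. For each edge $e=(a,b)$, give $z_e$ the color of $a$, and give $x_e$ and $y_e$ the other two colors, one each. Since $a$ and $b$ have different colors, no two enemies have the same color. Moreover, each color class contains exactly $n$ players from $X\cup Y\cup Z$. In the partition into color classes, every player therefore has utility at least $n-1$, and every player in $V$ has utility at least $n$. This partition Pareto dominates $\pi$.

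Conversely, suppose that $\pi'$ Pareto dominates $\pi$. Then no two enemies share a coalition of $\pi'$, every coalition has at least $n$ members, and some coalition has more. As there are $4n$ players, $\pi'$ has at most three coalitions. For each edge $e=(a,b)$, the players $x_e,y_e,z_e$ lie in three different coalitions. Hence $a$, who is with neither $x_e$ nor $y_e$, is with $z_e$, whereas $b$ is not. Coloring each vertex by its coalition thus gives a 3-coloring of $G$.
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[player/.style={circle,draw,thick,minimum size=8mm,inner sep=0pt}]
\node[player] (a) at (0,0) {$a$};
\node[player] (x) at (1.8,0.85) {$x_e$};
\node[player] (y) at (1.8,-0.85) {$y_e$};
\node[player] (z) at (3.6,0) {$z_e$};
\node[player] (b) at (5.4,0) {$b$};
\draw (a)--(x) (a)--(y) (x)--(y) (x)--(z) (y)--(z) (z)--(b);
\end{tikzpicture}
\caption{The six pairs of enemies created by an edge $e=(a,b)$. Enemies value each other at $-4n$. All other values in the game are $1$.}
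\label{fig:gadget}
\end{figure}

\citet{ABS10} use a separate reduction, from a scheduling problem, to show that egalitarian social welfare is hard to maximize. The game above yields this as well.

\begin{corollary}\label{cor:egal}
Finding a partition with maximum egalitarian social welfare is NP-hard in the strong sense, even for symmetric ASHGs with values in $\{1,-|N|\}$.
\end{corollary}

\begin{proof}
If $G$ is 3-colorable, then it has a coloring that uses all three colors, because $n\geq 3$. The resulting partition gives every player utility at least $n$. Conversely, any partition with egalitarian social welfare at least $n$ Pareto dominates $\pi$, so that $G$ is 3-colorable.
\end{proof}

\section{Complexity of envy-freeness}\label{sec:envy}

For the allocation of indivisible goods, deciding the existence of a Pareto optimal and envy-free outcome was shown to be $\Sigma_2^p$-complete by \citet{BL08} for dichotomous preferences, by \citet{KBKZ09} for additive preferences, and by \citet{BT26} for additive preferences with three values. Our reduction follows the general plan of the first two papers: envy-free outcomes encode the outer quantifier and Pareto improvements encode the inner one. We also borrow the encoding of satisfying assignments from the reduction of satisfiability to \textsc{Clique} by \citet{Karp72}. The construction is short because, unlike goods, players can refuse to be put together.

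\begin{theorem}\label{thm:envy}
It is $\Sigma_2^p$-complete in the strong sense to decide whether an ASHG, with preferences that need not be symmetric or strict, has a Pareto optimal and envy-free partition.
\end{theorem}

\begin{proof}
The question is whether there is a $\pi$ such that, for all $\pi'$, the partition $\pi$ is envy-free and not Pareto dominated by $\pi'$. Hence the problem is in $\Sigma_2^p$.

Let $\varphi$ be a CNF formula over disjoint sets of variables $X$ and $Y$, with clauses regarded as non-empty sets of literals. Call an assignment $\alpha$ to $X$ \emph{extendable} if, together with some assignment to $Y$, it satisfies $\varphi$. It is $\Sigma_2^p$-complete to decide whether there is an $\alpha$ that is not extendable \citep{Sto76,Wra76}. We add to $\varphi$ the clause $x\vee\neg x$ for every $x\in X$, and a unit clause consisting of a new variable of $Y$. This does not affect extendability. Let $m$ be the resulting number of clauses.

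An \emph{occurrence} of a literal $\ell$ is a pair $(C,\ell)$, where $C$ is a clause containing $\ell$. Let $O$ be the set of all occurrences. Two distinct occurrences \emph{conflict} if they have the same clause or complementary literals. A \emph{selection} is a possibly empty set of occurrences without conflicts. Thus, a selection has at most $m$ members, and $\alpha$ is extendable if and only if some selection of size $m$ contains no occurrence of a literal that $\alpha$ makes false.

\medskip\noindent\emph{The game.}
The players are the occurrences, five players $a_1,a_2,b_1,b_2,d$, and three players $p_x,t_x,t_{\neg x}$ for each $x\in X$. For $\ell\in\{x,\neg x\}$, let $T_\ell$ consist of $p_x$, $t_\ell$, and all occurrences of $\ell$. The \emph{teams} are the sets $T_\ell$, the sets $\{a_j,b_j\}$, and the sets $\{a_j\}\cup S$, where $j\in\{1,2\}$ and $S$ is a selection.

Two players are \emph{enemies} if no team contains both. In particular, $d$ is everybody's enemy, and two occurrences are enemies exactly if they conflict. Enemies value each other at $-(m+|O|)$. Furthermore, for $j\in\{1,2\}$ and $x\in X$,
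\begin{itemize}
\item $a_j$ values $b_j$ at $m-1$ and every occurrence at $1$;
\item $p_x$ values every occurrence of $x$ or $\neg x$ at $1$; and
\item $t_x$ and $t_{\neg x}$ value $p_x$ at $1$.
\end{itemize}
All remaining values are $0$. The game can be built in polynomial time, and no value exceeds $2|N|$ in absolute value. We call the players $a_j$, $p_x$, and $t_\ell$ \emph{active}. No other player can have positive utility.

The positive values of any player sum to less than $m+|O|$. Hence a partition is individually rational exactly if it keeps all enemies apart. In such a partition,
\begin{enumerate}
\item[(i)] $a_j$ is either with $b_j$ only or with a selection only; and
\item[(ii)] the coalition of $p_x$ is contained in $T_x$ or in $T_{\neg x}$.
\end{enumerate}

For an assignment $\alpha$ to $X$, let $\pi_\alpha$ consist of $\{a_1,b_1\}$, $\{a_2,b_2\}$, the teams $T_\ell$ for which $\alpha$ makes $\ell$ false, and singletons for all other players. This partition is individually rational. The theorem follows from three claims.

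\medskip\noindent\emph{Claim 1: Every $\pi_\alpha$ is envy-free.}
Only an active player could be envious, and replacing a singleton gives him utility $0$. In every non-singleton coalition other than his own he has two enemies, so that one remains after any replacement. In $\{a_j,b_j\}$ these are both members. In $T_\ell$ they are $t_\ell$ and $p_x$, except that for the player $t_{\neg\ell}$ they are $t_\ell$ and the occurrence of $\ell$ in $x\vee\neg x$.

\medskip\noindent\emph{Claim 2: $\pi_\alpha$ is Pareto dominated if and only if $\alpha$ is extendable.}
If $\alpha$ is extendable, then some selection of size $m$ consists of players who are alone in $\pi_\alpha$. Let $a_1$ leave $b_1$ and form a coalition with them. His utility rises from $m-1$ to $m$, and no other utility changes.

Conversely, let $\pi'$ Pareto dominate $\pi_\alpha$. Then $\pi'$ is individually rational. Consider $x\in X$ and the literal $\ell\in\{x,\neg x\}$ that $\alpha$ makes false. Since $t_\ell$ does not lose, he is still with $p_x$, and so $\pi'(p_x)\subseteq T_\ell$ by (ii). Since $p_x$ does not lose either, $\pi'(p_x)=T_\ell$. Hence none of $p_x,t_x,t_{\neg x}$ gains. The player who gains must therefore be some $a_j$. By (i), he is with a selection of size $m$. This selection is disjoint from $T_\ell$ for every false literal $\ell$, so $\alpha$ is extendable.

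\medskip\noindent\emph{Claim 3: If some partition $\pi$ is Pareto optimal and envy-free, then some $\pi_\alpha$ is Pareto optimal.}
Player $d$ is alone in $\pi$, because otherwise splitting him off would be a Pareto improvement. A player with negative utility would envy $d$, so $\pi$ is individually rational.

Suppose that $u_\pi(a_1)\geq m$. By (i), $a_1$ is then with a selection of size $m$, which includes the only occurrence in the unit clause. Again by (i), his enemy $a_2$ has utility at most $m-1$ and envies $a_1$, a contradiction. Hence $u_\pi(a_1)\leq m-1$, and likewise $u_\pi(a_2)\leq m-1$.

By (ii), we can choose for each $x\in X$ a literal $\ell\in\{x,\neg x\}$ with $\pi(p_x)\subseteq T_\ell$. Let $\alpha$ make the chosen literals false. In $\pi_\alpha$, each $a_j$ has utility $m-1$, and for each chosen $\ell$ the players $p_x$ and $t_\ell$ are in the whole team $T_\ell$. All other players have utility $0$ in both $\pi$ and $\pi_\alpha$. So nobody is worse off in $\pi_\alpha$ than in $\pi$. Any partition dominating $\pi_\alpha$ would thus dominate $\pi$, which proves the claim.

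\medskip
If some $\alpha$ is not extendable, then $\pi_\alpha$ is envy-free and Pareto optimal by Claims~1 and~2. If there is an envy-free and Pareto optimal partition, then some $\alpha$ is not extendable by Claims~3 and~2.
\end{proof}

\section{Conclusions}

Verifying Pareto optimality in symmetric and strict ASHGs is hard for an elementary reason: under aversion to enemies, four enemy-free coalitions of equal size can only be improved upon by at most three enemy-free coalitions. The same game shows that egalitarian social welfare is hard to maximize. For general ASHGs, we also proved the $\Sigma_2^p$-completeness of combining Pareto optimality with envy-freeness without passing through resource allocation.

Both reductions use negative values that grow with the number of players, and the second also relies on asymmetry and zeros. It would be interesting to find an equally short proof of Theorem~\ref{thm:PO} with values in $\{1,-1\}$, if the statement holds there, and to determine whether Theorem~\ref{thm:envy} extends to symmetric and strict preferences.

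\end{document}
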